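# LEARNING ISING MODELS FROM PAIRWISE MEASUREMENTS REQUIRES NEARLY LINEAR SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graph of a bounded-degree Ising model on $p$ variables can be learned from $O(\log p)$ simultaneous measurements, and the sufficient statistics of the model are pairwise. We show that if the pairs are measured separately, the minimax sample size rises to $p$ *per pair*, up to logarithmic factors. This holds with degrees and edge weights of constant order, and with unlimited computation. For differing sample sizes $n_{ij}$, the relevant quantity is the largest value of $\sum 1/n_{ij}$ over a matching. Recovery is possible whenever it is small, and for monotone designs this condition is also necessary, up to logarithmic factors. In contrast with known Gaussian guarantees, a small group of poorly measured nodes can prevent the recovery of a distant neighborhood. For every $k$, our construction also gives two bounded-degree models with different graphs whose $k$-wise marginals all agree to within $\widetilde O(p^{-1/2})$, which is optimal up to logarithmic factors.

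***Index Terms*—** Ising Model, Neighborhood Recovery, Pairwise Measurements, Sufficient Statistics, Minimax Lower Bound

## 1. INTRODUCTION

Large systems are often recorded a few variables at a time, so that some pairs are seen together far more often than others. Zheng and Allen [1] studied graph selection from such data in the Gaussian case. Under an incoherence condition, and with the other parameters fixed, they recover the neighborhood of a node $a$ from $O(\log p)$ measurements of each pair that contains a neighbor of $a$. Every other pair may be measured only once. They attribute one extra factor of the degree in their bound to the absence of simultaneous measurements. Related Gaussian work covers inference [2], pairs that are never observed [3], and measurements of limited size [4].

Many of the motivating data sets, neuronal spike trains in particular, are binary and are modeled by Ising distributions [5]. This raises two questions. (i) What does non-simultaneous measurement cost beyond the Gaussian case? (ii) Can a neighborhood still be trusted once the pairs around it are well measured? There is reason to expect favorable answers: $O(\log p)$ complete samples determine a bounded-degree Ising graph [6, 7], and the likelihood uses them only through their pairwise correlations.

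Known negative results do not settle either question. They show that inverting the correlations is computationally hard [8, 9], or that particular algorithms fail at low temperature [10]. Jayakumar et al. [11] learn the graph from separately measured moments whose order grows with the interaction strength, and leave the power of lower orders open. For pairs, the standard strong convexity argument (see [8, 13]) gives only a sample size polynomial in $p$.

We show that this polynomial cost is unavoidable, and that the answer to (ii) is no.

### 1.1. Contributions

- We determine the minimax sample size for separately measured pairs. It is $p$ per pair up to logarithmic factors, exponentially more than for complete samples.
- We give a sufficient condition for recovery under arbitrary pairwise sample sizes. It is nearly necessary for every monotone design, even when only one neighborhood is wanted.
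- We show that marginals of any fixed order may have to be known to accuracy about $p^{-1/2}$ before they determine a bounded-degree graph.

The lower bounds are the main contribution. Their proofs borrow several devices: low-temperature phases as bits [14], circuits inside Markov random fields [15], auxiliary spins for higher-order interactions [16], secret sharing against probes and noisy leakage [17, 18], two-copy percolation arguments [19], and Gaussian cloning [20].

## 2. PROBLEM SETTING

**Notations:** For a vector $x$ of signs and an index set $A$, we write $x^A=\prod_{i\in A}x_i$, while $x_A$ is the subvector. For a probability measure $\mu$, we write $\mu(f)$ for the mean of $f$.

Consider the Ising model
$$\mathbb P_{\Theta}(x)\propto\exp\Big(\sum_{i<j}\Theta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^p. \tag{1}$$
It has edge set $E=\{(i,j):\Theta_{ij}\ne0\}$, neighborhoods $\mathcal N_a$, and correlations $\Sigma_{ij}(\Theta)=\mathbb E_\Theta x_ix_j$. Let $\mathcal I(d,\alpha,\beta)$ be the class of models with maximum degree at most $d$ and $\alpha\le|\Theta_{ij}|\le\beta$ on every edge.

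The observation scheme is that of [1]. There are independent draws $x^{(1)},x^{(2)},\dots$ from $\mathbb P_{\Theta^*}$, and the pair $(i,j)$ is seen in the draws indexed by a set $O_{ij}$ of size $n_{ij}\ge1$. The pairs are *measured separately* if these sets are disjoint. Put $n_{\max}=\max n_{ij}$ and
$$H=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\frac1{n_{ij}}, \tag{2}$$
where $\mathcal M$ ranges over the matchings of $[p]$, that is, over collections of disjoint pairs.

### 2.1. Estimator

Let $\widehat\Sigma_{ij}$ be the average of $x_ix_j$ over $O_{ij}$. We use the weighted projection of [1], with the model class in place of the positive semi-definite cone:
$$\widehat\Theta\in\arg\min_{\Theta\in\mathcal I(d,\alpha,\beta)}\ \max_{i<j}\sqrt{n_{ij}}\,\big|\Sigma_{ij}(\Theta)-\widehat\Sigma_{ij}\big|. \tag{3}$$
We do not claim that (3) can be computed efficiently. Its analysis rests on the following bound.

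**Proposition 1** (Stability). *If $\Theta,\Theta'\in\mathcal I(d,\alpha,\beta)$ have edge sets $E,E'$, then*
$$\sum_{i<j}(\Theta_{ij}-\Theta'_{ij})^2\le d^2(2d+1)^2\cosh^8(d\beta)\sum_{(i,j)\in E\cup E'}\big(\Sigma_{ij}(\Theta)-\Sigma_{ij}(\Theta')\big)^2 .$$

## 3. THEORETICAL GUARANTEES

Section 3.1 states the sample size bounds, and Section 3.2 discusses particular designs and higher-order marginals. The proposition and the theorems are proved in Section 4.

### 3.1. Main Results: Sample Sizes for Neighborhood Recovery

**Theorem 1** (Sufficient condition). *There is $c=c(d,\alpha,\beta)>0$ such that, if $H\le c/\log p$, then (3) recovers the graph of any $\Theta^*\in\mathcal I(d,\alpha,\beta)$ with probability at least $1-1/p$. The sets $O_{ij}$ may overlap arbitrarily.*

**Theorem 2** (Lower bound). *There are absolute constants $\alpha_0,\beta_0,c_0>0$ such that the following holds for $d\ge20$, $\alpha\le\alpha_0$ and $\beta\ge\beta_0$. Suppose that the pairs are measured separately, and that some $W\subseteq[p]$ with $|W|\ge2$ satisfies*
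$$\max_{i\ne j\in W}n_{ij}\le\frac{c_0|W|}{\log^{23}(p\,n_{\max})}. \tag{4}$$
*Then for every node $a$ and every estimator $\widehat{\mathcal N}_a$,*
$$\sup_{\Theta^*\in\mathcal I(d,\alpha,\beta)}\mathbb P\big(\widehat{\mathcal N}_a\ne\mathcal N_a\big)\ge\frac12-\frac1p .$$

**Remark 1.** The proof uses only two graphs. They differ in whether $a$ is joined to a node $b$ or to a node $b'$. The bound therefore holds even if every other edge is known. It also covers adaptive schemes that measure each pair at most $n_{ij}$ times.

**Remark 2.** Suppose that $a\notin W$ and that at least $C\log^6(p\,n_{\max})$ nodes lie outside $W$. The two graphs can then be chosen so that all nodes within distance $\log p$ of $a$ lie outside $W$. Every pair containing such a node may be measured $p^{100}$ times, and recovery still fails. Thus the local guarantee of [1, Theorem 1] has no analogue over the class of bounded-degree Ising models.

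### 3.2. Consequences for Special Designs and Higher-Order Marginals

Call a design *monotone* if the nodes can be ordered so that $n_{ij}\le n_{i'j'}$ whenever $i<j$, $i'<j'$, $i\le i'$ and $j\le j'$. This describes settings in which some nodes are simply harder to measure than others. In the next two corollaries, the pairs are measured separately and $d,\alpha,\beta$ are fixed as in Theorem 2. "Impossible" refers to the conclusion of that theorem.

**Corollary 1** (Monotone designs). *For a monotone design, the whole graph is recoverable if $H\le c/\log p$. Recovery of any given neighborhood is impossible if $H\ge C\log^{24}(p\,n_{\max})$.*

*Proof.* The first claim is Theorem 1. For the second, let $n_{(1)}\le n_{(2)}\le\cdots$ be the sample sizes on a matching that attains (2). Since $H\le(1+\log p)\max_r r/n_{(r)}$, some $r$ satisfies $n_{(r)}\le r(1+\log p)/H$. The first $r$ pairs are disjoint, so one of them has smaller endpoint at least $r$. By monotonicity, $n_{ij}\le n_{(r)}$ throughout $W=[r+1]$, and (4) holds. ∎

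**Corollary 2** (Particular designs).

1. *If $n_{ij}=n$ for all pairs, then $n\ge Cp\log p$ suffices, and recovery is impossible if $n\le cp/\log^{23}p$.*
2. *If $n_{ij}=\min(n_i,n_j)$, then Corollary 1 holds with $\sum_i1/n_i$ in place of $H$.*
3. *If $n_{\max}\le p^{100}$ and the pairs within some set of at least $C\log^{23}p$ nodes are measured only once, then recovery is impossible.*

Items 1 and 3 follow directly from the theorems. In item 2, $H$ is the sum of the $\lfloor p/2\rfloor$ largest numbers $1/n_i$, which is within a factor 3 of their total.

**Theorem 3** (Accuracy of marginals). *For every $k\ge2$ there are $\alpha,\beta,C>0$ such that the following holds for $d=\max(20,2k+2)$ and all large $p$. The class $\mathcal I(d,\alpha,\beta)$ contains two models with different graphs whose marginals on every set of $k$ nodes are within total variation distance $C\log^5p/\sqrt p$.*

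**Remark 3.** The power of $p$ is optimal. By Proposition 1, two models of the class with different graphs differ by at least $c/\sqrt p$ in some pairwise correlation.

**Remark 4.** As we recall it, the argument for unknown weights in [12, Theorem 3(b)] relies on a dimension-free $\ell_\infty$ separation between the correlations of distinct graphs. Theorem 3 rules out any such separation. The $O(\log p)$ rate for complete samples is unaffected, since it has independent proofs [6, 7].

## 4. PROOFS

### 4.1. Proofs of Proposition 1 and Theorem 1

Let $\Delta=\Theta-\Theta'$, $\|\Delta\|^2=\sum_{i<j}\Delta_{ij}^2$ and $Q(x)=\sum_{i<j}\Delta_{ij}x_ix_j$. In every model on the segment from $\Theta'$ to $\Theta$, each spin has conditional variance at least $\kappa=\cosh^{-2}(d\beta)$ given the others. Let $I$ be an independent set of the graph $E\cup E'$. Given $x_{I^c}$, the spins in $I$ are independent and $Q$ is affine in them. Hence
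$$\operatorname{Var}Q\ge\kappa\sum_{i\in I}\mathbb E\Big(\sum_j\Delta_{ij}x_j\Big)^2\ge\kappa^2\sum_{i\in I}\max_j\Delta_{ij}^2 .$$
The graph has degree at most $2d$. Averaging over the classes of a proper $(2d+1)$-coloring gives $\operatorname{Var}Q\ge\kappa^2\|\Delta\|^2/(d(2d+1))$. The integral of $\operatorname{Var}Q$ along the segment equals $\sum_{i<j}\Delta_{ij}(\Sigma_{ij}(\Theta)-\Sigma_{ij}(\Theta'))$. Cauchy–Schwarz now proves Proposition 1.

By Hoeffding's inequality, with probability at least $1-1/p$ the objective in (3) is at most $\sqrt{6\log p}$ at $\Theta^*$. On this event, $(\Sigma_{ij}(\widehat\Theta)-\Sigma_{ij}(\Theta^*))^2\le24\log p/n_{ij}$ for all pairs. The union of the two edge sets splits into at most $4d$ matchings. So Proposition 1 gives $\|\widehat\Theta-\Theta^*\|^2\le C(d,\beta)H\log p<\alpha^2$, and the graphs coincide. ∎

### 4.2. Imitating an Edge

The lower bounds combine three ideas. First, a suitable joint law for a few distant bits reproduces the effect of an edge on all low-order marginals. Second, this law can be imposed through a lookup table, whose Fourier coefficients are stored as tiny changes in many edge weights. Third, the table is split into random shares, so that noisy readings of those weights say nothing about the law it imposes.

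**Conventions.** Fix $k\ge2$. Let $L=\lceil C_1\log(p\,n_{\max})\rceil$, where the large constant $C_1$ is chosen last. Constants $c,C>0$ depend only on $k$, and not on $C_1$. A quantity is *negligible* if its absolute value is at most $Cp^Ce^{-cL}$.

Let $M=2^m$ satisfy $L^{16}\le M\le p$, so that $m\le L$. Points $\phi\in\{\pm1\}^m$ are called *addresses*. For $u\subseteq[m]$, put $\widehat f(u)=M^{-1}\sum_\phi f(\phi)\phi^u$.

There are three *roots* $a,b,b'$, with spins $s=(s_a,s_b,s_{b'})$. Each root has a group of $2k+1$ *output bits*. We index all the output bits $w_q$ by $q\in\mathcal Q$. We write $\bar q$ for the root of $q$, and $w_{[a]},w_{[b]},w_{[b']}$ for the three groups. The hypothesis $o\in\{b,b'\}$ names the true neighbor of $a$. For a constant $\zeta\in(0,1/2]$, define
$$F_o(s,w)=(1+\zeta s_as_o)\prod_{q\in\mathcal Q}\Big(1+\frac{s_{\bar q}w_q}2\Big).$$

**Lemma 1.** *There are a constant $\zeta$ and maps $\omega^b,\omega^{b'}:\{\pm1\}^m\to\{\pm1\}^{\mathcal Q}$ such that the laws $\pi_o(s,\phi)\propto F_o(s,\omega^o(\phi))$ satisfy the following.*

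*(a) The law of $\phi$ is $\psi(\phi)/M$, where $\psi$ does not depend on $o$ and $\psi(\phi)=\psi(-\phi)\le C$.*

*(b) For $K\subseteq\mathcal Q$ with $|K|\le k$, the law of $(s,\omega^o_K(\phi))$ does not depend on $o$.*

*(c) The indicator $f$ of any level set of $\omega^o$ satisfies $|\widehat f(u)|\le\sqrt{L/M}$ for $u\ne\emptyset$.*

*Proof.* Let $P_0(s,w)\propto\prod_q(1+s_{\bar q}w_q/2)$. Under $P_0$ the three roots, each with its group, are independent. Lagrange interpolation gives rationals $\nu_0,\dots,\nu_k$ with $\sum_i\nu_iP(2i+1)=P(0)$ for every polynomial $P$ of degree at most $k$. On $\{\pm1\}^{2k+1}$ define the odd function
$$g(w)=\sum_{i=0}^k\nu_i\,2^{2i+1}\binom{2k+1}{2i+1}^{-1}\sum_{|A|=2i+1}w^A .$$
For $q$ in the group of $a$, put $\vartheta_q=2s_aw_q-1$. Under $P_0$ and given $s$, these variables are independent and centered. For odd $|A|$ we have $s_a2^{|A|}w^A=\prod_{q\in A}(1+\vartheta_q)$. Therefore
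$$s_a\,g(w_{[a]})=\sum_U\binom{2k+1}{|U|}^{-1}\Big[\sum_i\nu_i\binom{2i+1}{|U|}\Big]\prod_{q\in U}\vartheta_q .$$
The bracket equals 1 for $U=\emptyset$ and 0 for $1\le|U|\le k$. Hence
$$\mathbb E_{P_0}\big[g(w_{[a]})\mid s,w_K\big]=s_a\qquad(|K|\le k), \tag{5}$$
and likewise for $b$ and $b'$.

Choose $\zeta$ so that all the numbers $\zeta g(w)g(w')$ are dyadic rationals in $[-1/2,1/2]$. Since $M$ is a large power of two, we can assign values to the $M/2$ pairs $\{\phi,-\phi\}$ so that a fraction exactly
$$2^{-|\mathcal Q|}\big(1+\zeta g(w_{[a]})g(w_{[b']})\big)$$
receives the value $w$. These fractions sum to one because $g$ is odd.

Draw such an assignment uniformly at random. The coefficients in (c) vanish for odd $|u|$. For even $|u|>0$, the character $\phi^u$ is balanced on the pairs, so Hoeffding's inequality for sampling without replacement [22] gives (c) with positive probability. Fix such an assignment as $\omega^b$. Obtain $\omega^{b'}$ from it by exchanging the groups of $b$ and $b'$.

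This exchange carries $\sum_sF_b(s,\cdot)$ to $\sum_sF_{b'}(s,\cdot)$, and $F_o$ lies between two positive constants. This gives (a). Under $\pi_b$, the law of $(s,\omega^b(\phi))$ is proportional to
$$P_0(s,w)(1+\zeta s_as_b)\big(1+\zeta g(w_{[a]})g(w_{[b']})\big).$$
By (5), its marginal on $(s,w_K)$ is $P_0(s,w_K)(1+\zeta s_as_b)(1+\zeta s_as_{b'})$. The computation for $\pi_{b'}$ gives the same expression, which proves (b). ∎

**The table.** Its *rows* are the pairs $\rho=(q,t)\in\mathcal Q\times[L]$, and there are $R=|\mathcal Q|L$ of them. Under hypothesis $o$, independently for each $(q,\phi)$, draw signs $Z_{q,1}(\phi),\dots,Z_{q,L}(\phi)$ uniformly subject to
$$\prod_{t=1}^LZ_{q,t}(\phi)=\omega^o_q(\phi). \tag{6}$$
Each single row $Z_\rho$ is then a uniformly random sign function. Put
$$\xi_{\rho u}=\widehat{Z_\rho}(u),\qquad\xi'_{\rho u}=\widehat{\psi Z_\rho}(u).$$

### 4.3. Construction of the Models

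**The circuit.** We first describe a circuit whose *blocks* hold values in $\{\pm1\}$. Its sources are one reference block and, for each $\ell\in\{1,2\}$, address bits $\phi^{(\ell)}_t$ ($t\in[m]$) and row bits $z^{(\ell)}_\rho$. Every other block $v$ is defined from earlier blocks by one *constraint*. This is either a copy, $vv'=1$, or a gate, $vv'v''v_{\rm ref}=1$, where $v_{\rm ref}$ is a copy of the reference.

The model will be invariant under a global sign flip, so odd moments vanish. In computing even moments we may fix the reference at $+1$, and we do so. A gate then multiplies its two inputs. A *wire* is a path of $2L$ new copy blocks. The circuit has three parts.

1. The reference and each address bit start a path of copies, with one copy for each gate that uses that bit.
2. Each $z^{(\ell)}_\rho$ starts a complete binary tree of depth $m$. At depth $t$, one child copies its parent and the other multiplies it by $\phi^{(\ell)}_t$. The leaves hold $z^{(\ell)}_\rho(\phi^{(\ell)})^u$ for $u\subseteq[m]$. Each leaf is followed by a wire.
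3. For each $q$, one chain of gates multiplies the bits $z^{(1)}_{q,t}$ in increasing order of $t$. A second chain multiplies the bits $z^{(2)}_{q,t}$ in decreasing order. A last gate multiplies the two results. Its output $w_q$ is followed by a wire.

There are $O(L^2M)$ blocks. Each lies in at most three constraints, and two blocks share at most one.

**The spins.** We use the Margulis–Gabber–Galil expanders [21]. For an absolute constant $h_0>0$ and every square $B$, there is a graph on $B$ vertices, of degree at most 8, in which every set $D$ with $|D|\le B/2$ has at least $h_0|D|$ outgoing edges. Fix an odd square $B\in[L^5,9L^5]$, and replace each block by $B$ spins on this graph. The exponent of the model is the sum of the following terms.

- Each expander edge contributes $\beta_1x_ix_j$, where $\beta_1$ is a large absolute constant.
- For each constraint and each $i\in[B]$, there is the product of the $i$-th spins of its two or four blocks.
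- The true edge contributes $\operatorname{artanh}(\zeta)s_as_o$.
- Each *terminal* $\tau$ contributes $\delta_\tau$ times a product of two spins. For a *table terminal* $\tau=(\rho,u)$, these are the first spins of the last blocks of the two wires for $(\rho,u)$. For a *root terminal* $\tau=q$, they are the root $\bar q$ and the first spin of the last block of the wire for $w_q$.

We choose $\delta_\tau\in[-1,1]$ in Section 4.4, with $\delta_q\ge1/2$ at the root terminals.

**Reduction to the class $\mathcal I$.** The four-spin terms and the small weights $\delta_{\rho u}$ are realized with *auxiliary spins*.

For a term $x_1x_2x_3x_4$, let $\sigma=(1,1,1,-1)$ and join a new spin to each $x_i$ with weight $\gamma\sigma_i$. Summing it out contributes, up to a constant,
$$\frac{\log\cosh4\gamma}8\sum_{i<j}\sigma_i\sigma_jx_ix_j+\frac{4\log\cosh2\gamma-\log\cosh4\gamma}8\,x_1x_2x_3x_4 .$$
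Choose $\gamma$ so that the last coefficient is 1, and cancel the pair terms by direct edges.

For a table terminal $\delta xx'$, use a direct edge of weight $2+\delta$. Also join a new spin to $x$ and $x'$ with weights $\gamma'$ and $-\gamma'$, where $\log\cosh2\gamma'=4$. Summing it out contributes $-2xx'$.

The result is a model of the form (1) on $O(L^7M)$ spins. Any unused nodes are left isolated. The degree is at most $\max(20,2k+2)$, and the absolute values of the edge weights lie between two positive constants. The graph depends only on $o$.

### 4.4. Fluctuations Within Blocks

The *value* of a block is the majority of its spins. A *state* consists of all block values and the root spins. Write each block spin as the value of its block times a *noise* $\eta_i$. Then $\eta$ ranges over the set $\Omega$ of configurations with a positive majority in every block. Given the state, and with the auxiliary spins summed out, $\eta$ has the law
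$$\mu_h(\{\eta\})=\frac1{\Xi(h)}\exp\Big(\beta_1\sum_{\text{expander edges}}\eta_i\eta_j+\sum_Sh_S\eta^S\Big),\qquad\eta\in\Omega .$$
Here $S$ ranges over the sets of block spins in the constraint terms and terminal terms. A constraint term has $h_S=1$ if the state satisfies the constraint, and $h_S=-1$ otherwise. A terminal has $h_\tau=\delta_\tau y_\tau$, where $y_\tau$ is the product of the two values at its ends. We write $\eta^\tau$ for its noise monomial.

Each spin lies in at most three of the sets $S$. Let $\Gamma$ be the graph joining block spins that share an expander edge or a set $S$. Its degree is at most 17.

**Lemma 2.** *If $\beta_1$ is large enough, the following hold for every $h$ with entries in $[-1,1]$.*

*(a) $\mu_h(\eta^S)\ge0.9$ for every $S$.*

*(b) $\operatorname{Cov}_{\mu_h}(\eta^U,\eta^{U'})$ is negligible whenever $\operatorname{dist}_\Gamma(U,U')>L$.*

*Proof.* Suppose that $\eta=-1$ on a nonempty set $U$. Let $D$ be the union of those $\Gamma$-components of $\{i:\eta_i=-1\}$ that meet $U$. It occupies less than half of each block. Flipping $D$ keeps $\eta$ in $\Omega$ and raises the exponent by at least $(2\beta_1h_0-6)|D|$. Each possible $D$ therefore has probability at most $e^{-(2\beta_1h_0-6)|D|}$. Exploring outward from $U$ shows that there are at most $2^{17r}$ possibilities of size $r$. For large $\beta_1$, summing over $r\ge|U|$ gives
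$$\mu_h(\eta=-1\text{ on }U)\le10^{-3|U|}.$$
Since $|S|\le4$, this proves (a).

For (b), take independent copies $\eta,\tilde\eta$. Let $D$ now be the set where at least one of them is negative. Any $r$ given spins lie in $D$ with probability at most $0.002^r$. Let $\mathcal G$ be the event that no path in $D$ joins $U$ to $U'$, and that $D$ occupies less than half of each block. Then
$$\mathbb P(\mathcal G^c)\le p\,(17\cdot0.002)^L+p\,2^B\,0.002^{B/2},$$
which is negligible.

On $\mathcal G$, exchange the two copies on the components of $D$ that meet $U$. This involution preserves $D$ and keeps both copies in $\Omega$. It preserves their joint weight, because each interaction meets at most one component. It reverses the sign of $(\eta^U-\tilde\eta^U)(\eta^{U'}-\tilde\eta^{U'})$, whose mean is twice the covariance. So the covariance is at most $2\mathbb P(\mathcal G^c)$ in absolute value. ∎

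Let $\mu$ be the law with all constraint coefficients equal to 1 and all terminal coefficients equal to 0. It depends on neither $o$ nor the table. Put $\kappa_\tau=\mu(\eta^\tau)\in[0.9,1]$, and define the terminal weights by
$$\kappa_\tau\tanh\delta_\tau=\tanh\lambda_\tau,\qquad\lambda_q=\operatorname{artanh}\tfrac12,\qquad\lambda_{\rho u}=L\,\xi_{\rho u}. \tag{7}$$
Then $\delta_q\in[1/2,1]$. We use only tables with all $|\xi_{\rho u}|\le\sqrt{L/M}$, and for these $|\delta_{\rho u}|\le2L^{3/2}/\sqrt M\le1$.

Say that $U$ is *near* a terminal if it is within $\Gamma$-distance $L$ of that terminal's block spins. A spin near $\tau$ lies in a wire of $\tau$, so it is near no other terminal.

Suppose that all constraint coefficients equal 1. Since $\partial\mu_h(\eta^U)/\partial h_\tau=\operatorname{Cov}_{\mu_h}(\eta^U,\eta^\tau)$, Lemma 2(b) gives the following principle.

> **(Locality)** Setting to zero the coefficients of any terminals that are not near $U$ changes $\mu_h(\eta^U)$ negligibly.

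Now turn on the terminals one at a time. We have $\partial\log\Xi/\partial h_\tau=\mu_h(\eta^\tau)$, and by locality the other terminals affect this derivative negligibly. Up to a negligible error, terminal $\tau$ thus adds $\log\mu(e^{h_\tau\eta^\tau})$ to $\log\Xi$. By (7),
$$\mu\big(e^{\delta_\tau y_\tau\eta^\tau}\big)=\cosh\delta_\tau\,(1+y_\tau\tanh\lambda_\tau)=\frac{\cosh\delta_\tau}{\cosh\lambda_\tau}\,e^{\lambda_\tau y_\tau}.$$
Hence, for arbitrary signs $y_\tau$,
$$\Xi(h)=\Xi_*\exp\Big(\sum_\tau\lambda_\tau y_\tau+\text{negligible}\Big), \tag{8}$$
where $\Xi_*$ does not depend on the signs.

### 4.5. The Law of the State

Define the *ideal law* of the state as follows. Draw $(s,\phi)\sim\pi_o$, and independently draw $(\phi^{(2)},z^{(2)})$ uniformly. Set
$$\phi^{(1)}_t=\phi_t\phi^{(2)}_t,\qquad z^{(1)}_\rho=Z_\rho(\phi)z^{(2)}_\rho,$$
and let every constraint hold. Under this law,
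$$w=\omega^o(\phi),\qquad y_q=s_{\bar q}w_q,\qquad y_{\rho u}=Z_\rho(\phi)\phi^u,\qquad\mathbb E\,y_{\rho u}=\xi'_{\rho u}. \tag{9}$$

**Lemma 3.** *Outside a set of tables of negligible probability, all $|\xi_{\rho u}|$ and $|\xi'_{\rho u}|$ are at most $\sqrt{L/M}$, and the law of the state is within negligible total variation distance of the ideal law.*

We call the tables with these properties *good*.

*Proof.* The bounds on $\xi$ and $\xi'$ follow from Hoeffding's inequality.

Consider first a state that satisfies every constraint. Put $\phi=\phi^{(1)}\phi^{(2)}$ and $z=z^{(1)}z^{(2)}$, coordinatewise. Then $y_{\rho u}=z_\rho\phi^u$. By (8) and Fourier inversion, the weight of the state, divided by a factor common to all states, is
$$(1+\text{negligible})\,F_o(s,w)\exp\Big(L\sum_\rho z_\rho Z_\rho(\phi)\Big). \tag{10}$$
Among these states, those with $z\ne Z(\phi)$ have relative weight at most $C((1+e^{-2L})^R-1)$, which is negligible. By (6), the rest follow the ideal law up to a negligible error, and their total weight is at least a positive constant.

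It remains to bound the states that violate $V\ge1$ constraints. Raise the $VB$ negative constraint coefficients from $-1$ to $1$. By Lemma 2(a), this increases $\log\Xi$ by at least $VB$. So by (8), the weight on the scale of (10) is at most
$$Ce^{-VB}\exp\Big(L\sum_\rho X_\rho\Big),\qquad X_\rho=\sum_u\xi_{\rho u}y_{\rho u}. \tag{11}$$
Fix the state and let the table be random. By Parseval's identity, $X_\rho$ is a linear combination of the independent signs $Z_\rho(\phi)$ whose squared coefficients sum to 1. Hölder's inequality gives
$$\mathbb E\exp\Big(L\sum_\rho X_\rho\Big)\le\prod_\rho\big(\mathbb Ee^{RLX_\rho}\big)^{1/R}\le e^{R^2L^2/2}\le e^{CL^4}.$$
A state is determined by its $O(L)$ sources and roots together with its set of violated constraints. The expected sum of (11) over all violating states is therefore at most
$$e^{CL^4}\big((1+e^{-B})^p-1\big)\le2p\,e^{CL^4-L^5}.$$
By Markov's inequality, this sum is at most $e^{-L}$ outside a set of tables of negligible probability. ∎

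### 4.6. What the Correlations Reveal

Under the ideal law, each block value or root spin is a function of $(s,\phi)$ times a monomial in the uniform signs $(\phi^{(2)},z^{(2)})$. Call this monomial its *mask*. There are four disjoint kinds of mask.

| Blocks | Mask | Product of two values with the same mask |
|---|---|---|
| Roots, reference copies, blocks holding some $w_q$ | $1$ | A function of $s$ and at most two bits $w_q$ |
| Address bits and their copies | $\phi^{(2)}_t$ | $1$ or $\phi_t$ |
| Partial products in the chains for $q$ | $\prod_{t\in T}z^{(2)}_{q,t}$, with $T$ of size at least 2 | $1$ or $w_q$ |
| Tree blocks and their wires | $z^{(2)}_\rho(\phi^{(2)})^u$ | $1$ or $y_{\rho u}$ |

In the third row, $T$ is an initial segment of $[L]$ in one chain and a final segment in the other. Two distinct blocks therefore share a mask only when $T=[L]$.

A block in the last row has the *label* $(\rho,u)$. A block spin inherits the label of its block, and an auxiliary spin inherits the labels of its neighbors. Each spin has at most two labels. Each label belongs to $O(L)$ blocks, and hence to $O(LB)=O(L^6)$ spins.

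For an auxiliary spin $i$, let $\bar x_i$ be its conditional mean given its neighbors. For any other spin, let $\bar x_i=x_i$. No two auxiliary spins are adjacent, so $\mathbb E\,x^I=\mathbb E\prod_{i\in I}\bar x_i$.

The conditional mean of an auxiliary spin is an odd function of its two or four neighbors. At a satisfied gate, the product of three of the values equals the fourth. Consequently, when all constraints hold, each spin $i$ of the construction satisfies
$$\bar x_i=\text{a sum of at most eight terms }\theta\,v\,\eta^U. \tag{12}$$
Here $\theta\in[-1,1]$ is a fixed coefficient. If $i$ is auxiliary, then $v$ is the value of an adjacent block and $U$ is a set of neighbors of $i$. Otherwise there is a single term, $v\eta_i$ or the root spin itself. In every case, if $U$ is near a terminal, then $v$ is the value of a block in a wire of that terminal.

**Lemma 4.** *There are functions $f_{ij}$, depending on neither $o$ nor the table, such that $\Sigma_{ij}=f_{ij}(\xi,\xi')+\text{negligible}$ for every good table. They have the following properties.*

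*(a) $f_{ij}$ depends only on the coordinates $\xi_\tau,\xi'_\tau$ for which $\tau$ is a label of both $i$ and $j$. There are at most four such coordinates.*

*(b) $f_{ij}$ is holomorphic and bounded by $C$ on the complex polydisc of radius $1/(2L)$, and has real Taylor coefficients.*

*Proof.* If $i$ or $j$ is isolated, take $f_{ij}=0$. Otherwise, by Lemma 3, we may compute under the ideal law. Expand $\bar x_i\bar x_j$ using (12). Each resulting term is a fixed multiple of
$$\mathbb E\big[vv'\,\mu_h(\eta^U\eta^{U'})\big].$$
By (9), $h$ depends only on $(s,\phi)$. The term therefore vanishes unless $v$ and $v'$ have the same mask. We treat the four kinds of mask using locality, and omit negligible errors.

For the mask $1$, the set $U$ can be near only a root terminal $q$, and in that case $v=w_q$. The same holds for $U'$. The integrand is thus a fixed function of $s$ and at most two output bits. By Lemma 1(b), its mean depends on neither $o$ nor the table.

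For the second and third kinds, no terminal is near $U$ or $U'$. The term is a fixed multiple of $1$, $\mathbb E\phi_t$ or $\mathbb Ew_q$. By Lemma 1(a) and (b), it too depends on neither $o$ nor the table.

Finally, suppose that the common mask is that of the label $\tau=(\rho,u)$. Then no terminal other than $\tau$ is near $U$ or $U'$. Write $vv'=y_\tau^\iota$ with $\iota\in\{0,1\}$, and put $A=\eta^U\eta^{U'}$. By (7) and (9), the term equals
$$\sum_{y=\pm1}\frac{1+y\xi'_\tau}2\;y^\iota\;\frac{\mu(A)+y\,\kappa_\tau^{-1}\mu(A\eta^\tau)\tanh(L\xi_\tau)}{1+y\tanh(L\xi_\tau)} .$$
For complex $|z|\le1/2$ we have $|\tanh z|\le\tan(1/2)<0.55$. This gives (b). ∎

### 4.7. Proof of Theorem 2

Take $k=2$. Let $\alpha_0$ and $\beta_0$ be the lower and upper bounds on the edge weights in Section 4.3. Let $n=\max_{i\ne j\in W}n_{ij}$, and let $M$ be the power of two in $[L^{16}n,2L^{16}n)$. The construction uses $O(L^{23}n)$ spins. If $c_0$ is small in terms of $C_1$, then (4) makes this number at most $|W|-3$. In particular $M\le p$.

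Choose two further nodes $b,b'$, and place the non-root spins in $W\setminus\{a,b,b'\}$. The argument needs only the labeled spins to lie in $W$. The roots and the $O(L^6)$ spins of their wires may instead be placed outside $W$, which gives Remark 2.

We compare the data with an auxiliary Gaussian experiment. For every $\rho$ and $\phi$, it reveals
$$G_\rho(\phi)=Z_\rho(\phi)+\mathcal N(0,1),\qquad G'_\rho(\phi)=\psi(\phi)Z_\rho(\phi)+\mathcal N(0,1),$$
with independent noises.

**Step 1: the Gaussian experiment hides $o$.** Fix $(q,\phi)$. Let $P_\pm$ be the density of $(G_\rho(\phi),G'_\rho(\phi))$ when $Z_\rho(\phi)=\pm1$. Since $\psi\le C$, these densities have total variation distance at most $1-c$. By (6), the joint density over the $L$ rows for $q$ is
$$\Big(\frac{P_++P_-}2\Big)^{\otimes L}+\omega^o_q(\phi)\Big(\frac{P_+-P_-}2\Big)^{\otimes L}.$$
Changing $o$ moves it by at most $(1-c)^L$ in total variation. The observations for different $(q,\phi)$ are independent. So the two laws of $(G,G')$ are within $|\mathcal Q|M(1-c)^L$ of each other, which is negligible.

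**Step 2: the data can be simulated from $(G,G')$.** The simulation will use neither $o$ nor the table. Condition on a good table. The Fourier coefficients of $G_\rho$ and $G'_\rho$ are independent Gaussians of variance $1/M$, and their means are the coordinates of $(\xi,\xi')$.

Let $N=\lceil CL^{13}n\rceil$. From each such coefficient $X$, form the $N$ *clones*
$$X+D_r-\frac1N\sum_{r'=1}^ND_{r'},\qquad r\in[N],$$
where the $D_r$ are fresh independent $\mathcal N(0,N/M)$ variables. The clones are independent, have the same mean as $X$, and have variance $N/M\le CL^{-3}$.

Clip every clone to $[-\epsilon/L,\epsilon/L]$, where $\epsilon$ is a small absolute constant. The means are at most $\sqrt{L/M}\le\epsilon/(2L)$ in absolute value. So clipping occurs with probability at most $2e^{-cL}$, and it changes each mean negligibly.

To simulate one measurement of the pair $(i,j)$, take $L$ unused clipped clones of each coordinate on which $f_{ij}$ depends. Truncate the Taylor series of $f_{ij}$ at total degree $L$. Replace each $r$-th power of a coordinate by the product of its first $r$ clones, and call the result $T$.

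By Lemma 4(b) and Cauchy's estimates, a Taylor coefficient of total degree $r$ is at most $C(2L)^r$ in absolute value. There are at most four variables. On the polydisc of radius $\epsilon/L$, the truncation error is therefore at most $Ce^{-cL}$, and the gradient of the truncated series is $O(L)$. It follows that
$$\mathbb ET=\Sigma_{ij}+\text{negligible},\qquad|T-f_{ij}(0)|\le C\epsilon,\qquad|f_{ij}(\xi,\xi')-f_{ij}(0)|\le C\epsilon .$$
We also have $|\Sigma_{ij}|\le\tanh(20\beta_0)<1$. For small $\epsilon$, the variable $T$ thus always lies in $[-1,1]$. Output a uniform sign $x_i$, and set $x_j=x_i$ with probability $(1+T)/2$ and $x_j=-x_i$ otherwise. The true spins have mean zero, so this sample is within negligible total variation distance of a true measurement.

There are enough clones. By Lemma 4(a), each coordinate is used by $O(L^{12})$ pairs. All of these lie inside $W$, so each is measured at most $n$ times. Different measurements use disjoint clones, so they are independent given the table, as separate measurements are.

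**Step 3: conclusion.** Under hypothesis $o$, draw the table from (6), conditioned on being good. There are at most $p^2n_{\max}$ measurements. By Lemma 3 and Steps 1 and 2, the two resulting laws of the data have total variation distance at most
$$p^2n_{\max}\cdot Cp^Ce^{-cL}\le1/p,$$
provided $C_1$ is large. The neighborhood $\mathcal N_a$ is the same for all tables under one hypothesis, and differs between the hypotheses. The error probabilities of any estimator under the two priors therefore sum to at least $1-1/p$. ∎

### 4.8. Proof of Theorem 3

Take $L=\lceil C_1\log p\rceil$. Let $M$ be the largest power of two for which the construction fits on $p$ nodes. Then $M\ge cp/L^7\ge L^{16}$ for large $p$. Odd moments and moments involving an isolated node vanish. It therefore suffices to compare $\mathbb E\,x^I$ for even sets $I$ of at most $k$ spins of the construction.

Use the ideal law and expand $\prod_{i\in I}\bar x_i$ by (12). In each resulting product, at most $k$ terminals are near one of the noise monomials. Set the coefficients of the other terminals to zero, at negligible cost. Then set those of the nearby table terminals to zero. Covariances of signs are at most 1, so this second step costs at most $2kL^{3/2}/\sqrt M$.

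A product whose total mask is nontrivial has mean zero. Each factor in (12) involves at most one index $q$. So by (6), every other product has a mean of the form
$$\mathbb E_{\pi_o}\Big[f\big(s,\omega^o_K(\phi)\big)\,\phi^u\prod_{\rho\in Y}Z_\rho(\phi)\Big].$$
Here $|f|\le1$, $|K|\le k$, and $Y$ contains no complete set $\{q\}\times[L]$. The data $f,K,u,Y$ depend on neither $o$ nor the table. There are three cases.

- If $Y\ne\emptyset$, the products $\prod_{\rho\in Y}Z_\rho(\phi)$ are independent uniform signs as $\phi$ varies. By Hoeffding's inequality, the mean is at most $\sqrt{L/M}$ in absolute value, outside a negligible set of tables.
- If $Y=\emptyset$ and $u\ne\emptyset$, Lemma 1(c) bounds the mean by $C\sqrt{L/M}$.
- If $Y=\emptyset$ and $u=\emptyset$, the mean does not depend on $o$, by Lemma 1(b).

There are $O(p^k)$ products in all. So for each $o$, some good table satisfies all these bounds. The moments of order at most $k$ of the two resulting models differ by at most $CL^{3/2}/\sqrt M\le CL^5/\sqrt p$. The distance between two marginals on $k$ nodes is at most $2^k$ times this bound. ∎

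## 5. CONCLUSION

For Ising models of bounded degree, measuring pairs separately raises the required sample size from logarithmic to nearly linear in the number of variables. Whether one neighborhood can be trusted then depends on the sample sizes throughout the system. For monotone designs, the matching sum $H$ describes this dependence up to logarithmic factors.

These are worst-case, asymptotic statements. The hard models use strong interactions of both signs, and we have not optimized the degree 20 or the powers of the logarithm. We leave open whether ferromagnetic models need only logarithmically many samples per pair, and whether $H$ also characterizes non-monotone designs.
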